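# Learning to Help with Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning to Help (L2H), a device with a frozen classifier uses a rejector to choose which inputs are sent to a server. Wu et al. (2025) train the server without reference to the client and then fit the rejector. They prove that this stage-switching scheme is consistent when both models range over all measurable functions. We extend the guarantee to arbitrary model classes, finite samples and bounded reject rates. Cross-entropy cannot serve this purpose, so we introduce a family of convex surrogates for the server stage. We prove a symmetrization inequality for this family: each surrogate can be reduced, from data, to its expected value at a constant multiple of the Rademacher process. Consequently, one server, trained without knowing the client, the costs or the budget, competes with the best rejector–server pair in the classes. The excess risk is at most a constant times their Rademacher complexity under the true distribution, plus a confidence term. No dimension needs to be finite, and no logarithmic factor is lost. The result includes Bayes consistency and gives the minimax rate in a nonparametric example.

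## 1 Introduction

A classifier installed on a small device often stays in service long after it can be retrained. Its useful life can be extended by sending some inputs to a remote model. The L2H framework (Wu and Sarwate, 2024; Wu et al., 2025) asks how to learn this *server* model together with a *rejector* that decides when to call it. Wu et al. (2025) distinguish three restrictions on access:

- **Pay-Per-Request (PPR):** every call has a price.
- **Intermittent Availability (IA):** the two sides can communicate only occasionally.
- **Bounded Reject Rate (BRR):** at most a fraction $q$ of the inputs may be sent.

Their surrogate has two stages. The server minimizes cross-entropy, which does not involve the client. The rejector then minimizes a weighted logistic loss with the server held fixed. Their main result, Theorem 3.2, shows that the stagewise population minimizers over all measurable functions are Bayes optimal.

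The proof works because an unrestricted server can be optimal at every input simultaneously. A restricted server must choose where to be accurate, and the right choice depends on which inputs the client will send. This suggests that restricted models have to be trained jointly, once for each client. We show that separate stages suffice.

1. **Consistency for arbitrary classes (Theorem 3.3).** One server stage and one rejector stage compete with the best pair in any classes $\mathcal R,\mathcal E$, for any client, costs and budget. The excess risk is $O(\mathfrak R_n+\sqrt{\ln(2/\delta)/n})$, where $\mathfrak R_n$ is the Rademacher complexity under the unknown input distribution. The procedure adapts to countably many classes, which gives Bayes consistency as a special case.
2. **Symmetrization for the server stage (Theorem 3.2).** The underlying inequality holds for every surrogate in a family of monotone convex functionals. Its constant depends on neither the classes nor the number of labels.
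3. **Rates beyond finite dimension (Section 5).** Kernel softmax models have a dimension-free rate $n^{-1/2}$. Monotone models in $d\ge3$ dimensions have rate $n^{-1/d}$, which no joint training method can improve.

The result is statistical, and we do not claim polynomial running time. Our server knows the candidate rejector classes. It may lie outside $\mathcal E$, which Proposition 2.1 shows to be necessary. It is a deterministic classifier on countable input spaces, such as inputs of finite precision. On general spaces it outputs a distribution over labels.

### Related works

**Learning with abstention and Learning to Defer.** Separate rejectors go back to Cortes et al. (2016), and consistent deferral surrogates to Mozannar and Sontag (2020). Mao et al. (2024) prove $\mathcal H$-consistency bounds for one-stage and two-stage abstention. These contain minimizability gaps, which need not vanish for restricted classes. Charusaie et al. (2022) show that staged training within a class can be worse than joint training.

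**Multi-group learning.** Our server must compete with $\mathcal E$ on every region that a rejector could select. This is the multi-group criterion of Blum and Lykouris (2020) and Rothblum and Yona (2021). Tosh and Hsu (2022) obtain square-root rates for finite classes with a randomized predictor. Noarov and Roth (2026) obtain deterministic predictors for finite or finitely covered families of tests, at rates optimal up to logarithms. For binary VC classes, Bergam et al. (2026) use leave-one-out prediction, and Okoroafor (2026) gives sample-optimal learners based on an empirical risk minimization oracle. To our knowledge, a bound by a constant times the distribution-dependent Rademacher complexity of arbitrary classes is new, even for two labels. So is the more general Theorem 3.2.

**Techniques.** Algorithm 1 combines the sleeping-experts rule of Freund et al. (1997) with the random-playout potentials of Rakhlin et al. (2012). Penalized potentials appear in Foster et al. (2015). The use of a forward and a reverse martingale to pass from leave-one-out error to population error is due to Aden-Ali et al. (2023); see also Dughmi et al. (2025). Our additional step compares both martingales with a Rademacher process in convex order, using a Riesz product. Our rounding combines pivotal sampling (Deville and Tillé, 1998) with the classical conditional test for two Poisson means. Noarov and Roth (2026) also use repeated observations of an input to derandomize, by means of confidence intervals.

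## 2 Problem formulation

Examples $(X,Y)$ are drawn independently from an unknown distribution $P$ on $\mathcal X\times[K]$, where $\mathcal X\subseteq\mathbb R^d$ is Borel and $K\ge2$. We write $Pf$ for an expectation and $P_nf$ for a sample mean. The client classifier $m:\mathcal X\to[K]$ is fixed.

A rejector is a measurable function $r:\mathcal X\to[0,1]$, giving the probability of calling the server. A server is a measurable function $e:\mathcal X\to\Delta_K$, where $e_k(x)$ is the probability of answering $k$. We call them *hard* if all these probabilities are $0$ or $1$.

### 2.1 Generalized 0-1 loss and model classes

For a reject cost $c_e\ge0$ and an inaccuracy cost $c_1\ge0$, let

$$L(r,e,x,y;m)=(1-r(x))\mathbf 1_{m(x)\ne y}+r(x)\bigl(c_e+c_1(1-e_y(x))\bigr).$$

For hard models this is the generalized 0-1 loss of Wu et al. (2025). Its expectation is the risk $R(r,e;m)$. Put $B=\max\{1,c_e+c_1\}$. For nonempty classes $\mathcal R,\mathcal E$ and a budget $q\in(0,1]$, the benchmark is

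$$R_q^*(\mathcal R,\mathcal E)=\inf\{R(r,e;m):r\in\mathcal R,\ e\in\mathcal E,\ Pr\le q\},$$

with $\inf\emptyset=\infty$.

We make only the usual measurability assumption. Each class has a countable subset, which we call dense, such that every member is a pointwise limit of a sequence from that subset.

Let $\sigma_i=(\sigma_{i0},\dots,\sigma_{iK})$ be independent uniform sign vectors, independent of the inputs. The multi-class Rademacher process and complexity are

$$Z_n(r,e)=\frac1n\sum_{i=1}^n r(X_i)\Bigl(\sigma_{i0}+\sum_{k=1}^K\sigma_{ik}e_k(X_i)\Bigr),\qquad \mathfrak R_n(\mathcal R,\mathcal E)=\mathbb E\sup_{\mathcal R\times\mathcal E}Z_n .$$

### 2.2 Bayes optimal and restricted servers

Call a server stage *client-blind* if it uses only examples, model classes and its own randomness. It has no access to $m$, the costs, the budget or the trained rejector.

The Bayes server answers $\arg\max_kP(Y=k\mid X=x)$ and is optimal for every client. A restricted class need not contain any server with that property.

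**Proposition 2.1.** *Let $c_e<1$ and $c_1>0$. There are $P$, finite classes $\mathcal R,\mathcal E$ and two clients with the following property. For every $f$ in the convex hull of $\mathcal E$, one of the clients satisfies*

$$\inf_rR(r,f;m)\ge R_1^*(\mathcal R,\mathcal E)+\tfrac12\min\{1-c_e,\ c_1/2\}.$$

*Proof.* Let $X=Y$ be uniform on $\{1,2\}$. Let $\mathcal R$ contain all hard rejectors. Let the constant classifiers $1$ and $2$ be both the clients and the members of $\mathcal E$. For either client, $R_1^*=c_e/2$. By symmetry assume $f_2\le1/2$, and take $m\equiv1$. The cost at input $2$ is then at least $\min\{1,c_e+c_1/2\}$. ∎

In particular, minimizing cross-entropy over constant scores is inconsistent here, whatever the rejector stage does.

## 3 Stage-switching surrogates for arbitrary classes

Let $\mathcal A$ be a countable set of pairs $(r,e)$. The *regret profile* of a server $f$ is the element $\Gamma_f\in\ell^\infty(\mathcal A)$ given by

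$$\Gamma_f(r,e)=\mathbb E\bigl[r(X)(e_Y(X)-f_Y(X))\bigr].$$

It involves neither the client nor the costs. Nevertheless, for every client,

$$R(r,f;m)-R(r,e;m)=c_1\Gamma_f(r,e).\tag{1}$$

A *gauge* is a convex, coordinatewise nondecreasing function $F:\ell^\infty(\mathcal A)\to[0,\infty)$ with $F(0)=0$ that is lower semicontinuous under bounded pointwise convergence. The basic example is $F_0(v)=\sup_av(a)_+$. Weighted and penalized suprema give further examples.

The server stage has the surrogate risk $F(\Gamma_f)$. The rejector stage has the risk $R(r,f;m)$ with $f$ fixed.

### 3.1 Convexity and monotonicity of the surrogates

**Proposition 3.1.** *For every gauge, $F(\Gamma_f)$ is convex in $f$ and vanishes at the Bayes server. The risk $R(r,f;m)$ is affine in $r$. If $\mathcal A$ is dense in $\mathcal R\times\mathcal E$, then*

$$R(r,f;m)-R_1^*(\mathcal R,\mathcal E)\le c_1F_0(\Gamma_f)+\Bigl(R(r,f;m)-\inf_{r'\in\mathcal R}R(r',f;m)\Bigr).$$

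*Proof.* The maps $f\mapsto\Gamma_f$ and $r\mapsto R(r,f;m)$ are affine. The Bayes server has $\Gamma_f\le0$, so monotonicity gives $F(\Gamma_f)=0$. Finally, (1) gives $R(r',f;m)\le R(r',e;m)+c_1F_0(\Gamma_f)$ on $\mathcal R\times\mathcal E$. Take the infimum. ∎

Convexity here refers to output probabilities, not to network parameters. The remaining difficulty is statistical. The server must leave $\mathcal E$, so uniform convergence over $\mathcal R\times\mathcal E$ does not control its regret.

### 3.2 Symmetrization for the server stage

**Theorem 3.2.** *Fix $\mathcal A$, a gauge $F$ and $n\ge1$.*

*(a) There is a client-blind learner using $n$ examples whose output $\hat e$ satisfies, for every $P$,*

$$\mathbb EF(\Gamma_{\hat e})\le\mathbb EF(48Z_n).$$

*(b) If $\mathcal X$ is countable, there is a client-blind learner using $2n$ examples whose output is hard and satisfies, for every $P$,*

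$$\mathbb EF(\Gamma_{\hat e})\le\mathbb EF(2720Z_n).$$

The learners depend on $F$ but not on $P$. The constants are not optimized. Appendices A and B contain the proofs.

### 3.3 Consistency for arbitrary classes

The server may prepare for a whole list of architectures. Each client uses the subset $J$ that it can afford to run.

**Theorem 3.3.** *Let $(\mathcal R_j,\mathcal E_j)_{j\ge1}$ be a finite or countable list of classes, and let $n\ge1$ and $\delta\in(0,1)$. Put*

$$\varepsilon_j=\mathfrak R_n(\mathcal R_j,\mathcal E_j)+t_j,\qquad t_j=\sqrt{\ln(20j^2/\delta)/n}.$$

*There are a client-blind server stage using at most $3n$ examples, and a rejector stage using $n$ more, with the following property. For every $P$, client $m$, costs $c_e,c_1\ge0$, budget $q\in(0,1]$ and nonempty index set $J$, with probability at least $1-\delta$,*

$$P\hat r\le q\qquad\text{and}\qquad R(\hat r,\hat e;m)\le\inf_{j\in J}\bigl\{R_q^*(\mathcal R_j,\mathcal E_j)+CB\varepsilon_j\bigr\},$$

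*where $C$ is an absolute constant.*

*The rejector has the form $\hat r=\kappa r$ with $r\in\bigcup_{j\in J}\mathcal R_j$ and $\kappa\in(0,1]$, and $\kappa=1$ when $q=1$. The server does not depend on $J$, and it is hard when $\mathcal X$ is countable.*

Thus stage switching is consistent for every pair of classes whose Rademacher complexity under $P$ tends to zero.

The unrestricted benchmark of Wu et al. (2025) is also covered. Call a rejector or server a *step function* if it has rational values and is constant on each of finitely many disjoint dyadic cubes and on their complement. There are countably many such functions.

**Corollary 3.4.** *Let the list include $(\{r\},\{e\})$ for every pair of step functions. Let $J$ contain all indices, and take $\delta=n^{-2}$ for $n\ge2$. For every $P,m,c_e,c_1,q$, almost surely, the budget is eventually met and the risk converges to its infimum over all measurable pairs meeting the budget.*

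*For $q=1$, the same holds for the hard pair that defers when $\hat r(x)>1/2$ and answers $\arg\max_k\hat e_k(x)$.*

Both statements are proved in Appendix C.

## 4 Algorithms for learning to help

Define $\phi_0(x),\dots,\phi_K(x)\in\ell^\infty(\mathcal A)$ by

$$\phi_0(x)(r,e)=r(x),\qquad\phi_k(x)(r,e)=r(x)e_k(x)\quad(k\ge1).$$

They are nonnegative, and $\phi_0=\sum_{k\ge1}\phi_k$. Write $\alpha\cdot\phi=\sum_{k=0}^K\alpha_k\phi_k$, so that $nZ_n=\sum_i\sigma_i\cdot\phi(X_i)$. The regret of predicting $p\in\Delta_K$ on the example $(x,y)$ is

$$g(p,x,y)=\phi_y(x)-p_y\phi_0(x)=\alpha(p,y)\cdot\phi(x).$$

Here $\alpha(p,y)$ has entry $-p_y$ in position $0$, entry $1$ in position $y$, and zeros elsewhere. Hence $\|\alpha(p,y)\|_1\le2$ and $\Gamma_f=\mathbb Eg(f(X),X,Y)$.

**Algorithm 1: the prediction $\pi_S(x)$, given a gauge $G$ and a labeled sample $S$.**

1. For each ordering $x_1,\dots,x_t$ of the inputs of $S$ together with $x$, put $v_0=0$ and
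$$\Phi_i(v)=\mathbb E_\sigma G\Bigl(v+4\sum_{j>i}\sigma_j\cdot\phi(x_j)\Bigr).$$
2. At position $i$, let $w\ge0$ be the subgradient of least Euclidean norm, at $u=0$, of the convex nondecreasing function
$$h_i(u)=\Phi_i\Bigl(v_{i-1}+\sum_{k=1}^Ku_k\phi_k(x_i)\Bigr),\qquad u\in\mathbb R^K.$$
Set $p^{(i)}=w/\|w\|_1$, or the uniform vector if $w=0$.
3. If $i$ is the position of $x$, record $p^{(i)}$ and stop. Otherwise set $v_i=v_{i-1}+g(p^{(i)},x_i,y_i)$ and move to the next position.
4. Return the average of the recorded vectors over all $t!$ orderings.

**Algorithm 2: the server stage, given a gauge $F$ and $n$ examples.**

1. Draw independent rate-one exponential times $\tau_1,\dots,\tau_n$. Condition on the event that $I=\{i:\tau_i\le1\}$ has at least $n/2$ elements.
2. Let $S(s)$ consist of the examples $j$ with $\tau_j\ge s$. Let $\pi^i=\pi_{S(\tau_i)\setminus i}$ be given by Algorithm 1 with $G(v)=F(12v/n)$.
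3. Return $|I|^{-1}\sum_{i\in I}\pi^i$.

To obtain hard labels we use a *duel*. Given two counts $N_1,N_2$ and a level $s\in(0,1)$, draw $V$ uniformly from $[0,1]$ and compute

$$U=\Pr\{\mathrm{Bin}(N_1+N_2,\tfrac12)>N_1\}+V\Pr\{\mathrm{Bin}(N_1+N_2,\tfrac12)=N_1\},$$

with the counts held fixed. The first contestant wins if $U\le s$.

**Algorithm 3: rounding a server $\pi$ on a countable input space.**

1. Draw $M\sim\mathrm{Poisson}(n/2)$ conditioned on $M\le n$, and take $M$ fresh examples. Independently assign each a depth $i\ge0$ with probability $\omega_i=\frac13(\frac23)^i$.
2. For each $x$, give label $k$ the weight $\pi_k(x)$. Split the labels of positive weight recursively into a binary tree. If one label has at least a third of the current weight, split it off. Otherwise collect labels until their weight first reaches a third.
3. Work upward from the leaves. At a node of depth $i$, let the winners of its two children duel. Their counts are the numbers of depth-$i$ examples with input $x$ and the respective label. The level is the first child's share of the node's weight.
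4. Output the winner at the root. Each duel has its own independent $V$, drawn once and then fixed.

For Theorem 3.3, let $\mathcal A$ be the union of countable dense sets $\mathcal A_j\subseteq\mathcal R_j\times\mathcal E_j$. The server uses $n$ pilot inputs to draw a copy $Z_n'$ of $Z_n$. It sets

$$b_j=\Bigl(\sup_{\mathcal A_j}Z_n'\Bigr)_++7t_j,\qquad F(v)=\sup_j\sup_{a\in\mathcal A_j}\frac{(v(a)/C_0-b_j)_+}{t_j},\tag{2}$$

and runs the learner of Theorem 3.2 on fresh examples. Here $C_0$ is $48$ or $2720$, according to the part used.

The client then takes its own $n$ examples and evaluates the gain from deferring,

$$\gamma(x,y)=\mathbf 1_{m(x)\ne y}-c_e-c_1(1-\hat e_y(x)).$$

Over $j\in J$ and $r\in\mathcal R_j$, it maximizes

$$\kappa(j,r)\,P_n(r\gamma)-2Bb_j\tag{3}$$

to within $B/n$, and returns $\hat r=\kappa(j,r)r$. The factor $\kappa$ depends on the setting.

**Pay-Per-Request.** Here $q=1$ and $\kappa=1$.

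**Intermittent Availability.** The client needs only the numbers $b_j$ for $j\in J$ and the values $\hat e_{y_i}(x_i)$ on its sample. One synchronization therefore suffices.

**Bounded Reject Rate.** For $q<1$, take $\kappa(j,r)=\min\{1,\ q/(P_nr+2b_j)\}$. Random thinning of requests is also used by Wu et al. (2025). In (3), the rejector is selected with the thinning taken into account.

## 5 Examples

**Proposition 5.1.**

*(a) Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel bounded by $1$. Let $\mathcal R=\{\mathrm{sigmoid}(s):\|s\|_{\mathcal H}\le A_r\}$ and $\mathcal E=\{\mathrm{softmax}(v):\sum_k\|v_k\|_{\mathcal H}^2\le A_e^2\}$. Then*

$$\mathfrak R_n\le2(A_r+\sqrt K A_e)/\sqrt n.$$

*(b) Let $X$ be uniform on $[0,1)^d$ with $d\ge3$. Let $\mathcal R$ consist of the indicators of relatively closed upper sets in the coordinatewise order. Let $\mathcal E$ consist of the hard classifiers for which every set $\{x:\text{the label at }x\text{ is at least }k\}$ is of this kind. Then*

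$$\mathfrak R_n\le C_dKn^{-1/d}.$$

*(c) In setting (b), let $m\equiv1$, $c_e<1$ and $c_e+c_1>0$. For every learner using $4n$ examples there is a label distribution on which its expected risk exceeds $R_1^*$ by at least*

$$c_d\min\{1-c_e,\ c_e+c_1\}\,n^{-1/d},$$

*where $c_d>0$. The learner may know the client and the costs, and may return any rejector and server.*

The proof is in Appendix D. The complexity estimates in (a) and (b) are standard in kind. Theorem 3.3 turns them into guarantees for a client-blind server.

With $\delta=1/n$, parts (b) and (c) show that stage switching attains the minimax rate $n^{-1/d}$ for fixed $d$, $K$ and costs. These classes have infinite VC dimension. Applying a finite-class bound to a single cover of radius $u$ gives $u+\sqrt{u^{-(d-1)}/n}$, which is at best of order $n^{-1/(d+1)}$.

## 6 Conclusion

Stage switching does not require unrestricted models. With a suitable convex server objective, it competes with the best pair in arbitrary classes at the Rademacher rate, for every client, price and budget. Two questions remain open here: which classes admit an efficient server stage, and whether Theorem 3.2(b) extends to uncountable input spaces.

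## A Proof of Theorem 3.2(a)

Expectations in $\ell^\infty(\mathcal A)$ are taken coordinatewise. For bounded random elements, write $V\preceq W$ if $\mathbb EH(V)\le\mathbb EH(W)$ for every convex $H$ that is bounded on bounded sets and lower semicontinuous under bounded pointwise convergence.

These test functions include all gauges. They are closed under rescaling the argument and, by Fatou's lemma, under averaging over bounded random shifts. They also satisfy Jensen's inequality: apply convexity to averages of independent copies, then use the strong law in each of the countably many coordinates. In particular, adding a conditionally centered term increases a variable in the order $\preceq$.

Every gauge also satisfies

$$F(v)\le\lambda F(v)\le F(\lambda v)\qquad(\lambda\ge1).\tag{4}$$

**Lemma A.1.** *Fix $x_1,\dots,x_t$. Let $\alpha_1,\dots,\alpha_t\in\mathbb R^{K+1}$ be random, with $\|\alpha_i\|_1\le1$. Suppose that*

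$$\mathbb E\prod_i(1+\langle\alpha_i,\zeta_i\rangle)=1\quad\text{for all sign vectors }\zeta_1,\dots,\zeta_t.$$

*Then $\sum_i\alpha_i\cdot\phi(x_i)\preceq\sum_i\sigma_i\cdot\phi(x_i)$.*

*Proof.* Given the $\alpha_i$, draw the $\sigma_i$ independently, with density $1+\langle\alpha_i,\zeta\rangle$ relative to the uniform law. The conditional mean of $\sigma_i$ is $\alpha_i$. By hypothesis, their unconditional joint law is uniform. Apply Jensen's inequality. ∎

For a fair sign $\epsilon$ and fixed $p,x,y$, the case $t=1$ with $\alpha_1=\epsilon\alpha(p,y)/2$ gives

$$2\epsilon\,g(p,x,y)\preceq4\sigma\cdot\phi(x).\tag{5}$$

**Lemma A.2.** *For every gauge $G$ and every labeled sample $S$, Algorithm 1 satisfies*

$$G\Bigl(\sum_{i\in S}g(\pi_{S\setminus i}(x_i),x_i,y_i)\Bigr)\le\mathbb E_\sigma G\Bigl(4\sum_{i\in S}\sigma_i\cdot\phi(x_i)\Bigr).$$

*Proof.* Fix an ordering of $S$ and run the recursion through all $t=|S|$ positions. At position $i$, put $u_k=\mathbf 1_{k=y_i}-p^{(i)}_{y_i}$. Then

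$$\sum_{k\ge1}u_k\phi_k(x_i)=g(p^{(i)},x_i,y_i),\qquad\langle w,u\rangle=w_{y_i}-p^{(i)}_{y_i}\|w\|_1=0.$$

The subgradient inequality gives $h_i(0)\le h_i(-2u)$. By convexity and (5),

$$\Phi_i(v_i)=h_i(u)\le\tfrac12h_i(2u)+\tfrac12h_i(0)\le\tfrac12h_i(2u)+\tfrac12h_i(-2u)\le\Phi_{i-1}(v_{i-1}).$$

Hence $G(v_t)\le\Phi_0(0)$, and $\Phi_0(0)$ is the right side of the claim.

The vector $p^{(i)}$ uses only the labels before position $i$. It is therefore the vector that Algorithm 1 records for this ordering when that example is held out. So the sum on the left of the claim is the average of $v_t$ over all orderings. Convexity of $G$ completes the proof. ∎

We now analyze Algorithm 2, first without conditioning the times $\tau_i$. Write $\sum_{i\in I}\Gamma_{\pi^i}=V_1+V_2+V_3$, where

$$\begin{aligned}
V_1&=\sum_{i\in I}\bigl(\Gamma_{\pi^i}-g(\pi^i(X_i),X_i,Y_i)\bigr),\\
V_2&=\sum_{i\in I}g(\pi^i(X_i),X_i,Y_i)-V_3,\\
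V_3&=\int_0^1\sum_{i\in S(s)}g(\pi_{S(s)\setminus i}(X_i),X_i,Y_i)\,ds .
\end{aligned}$$

We claim that

$$\mathbb EG(V_k)\le\mathbb EG(4nZ_n),\qquad k=1,2,3.\tag{6}$$

**The term $V_1$.** Fix the times and reveal the examples in decreasing order of $\tau_i$. The server $\pi^i$ depends only on examples revealed before $i$.

Conditionally on those examples, the $i$-th summand has the form $\mathbb Eg-g$. Let $g'$ be a conditionally independent copy of $g$. Jensen's inequality, the bound $H(g'-g)\le\frac12H(2g')+\frac12H(-2g)$, and (5) give

$$\mathbb Eg-g\preceq g'-g\preceq2\epsilon g\preceq4\sigma\cdot\phi(X).$$

The last law does not depend on the past. We may therefore replace the summands, from last to first, by independent copies of $4\sigma\cdot\phi(X)$. Adding $n-|I|$ further copies gives $V_1\preceq4nZ_n$.

**The term $V_2$.** Fix the examples and use the filtration generated by the processes $\mathbf 1_{\tau_i\le s}$. The process $a_i(s)=\alpha(\pi_{S(s)\setminus i}(x_i),y_i)$ is predictable, and $\|a_i(s)\|_1\le2$. The compensator of $\mathbf 1_{\tau_i\le s}$ is $s\wedge\tau_i$. Thus

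$$M_i(s)=a_i(\tau_i)\mathbf 1_{\tau_i\le s}-\int_0^{s\wedge\tau_i}a_i(u)\,du,\qquad0\le s\le1,$$

is a martingale with $\|M_i(s)\|_1\le4$. Moreover $V_2=\sum_iM_i(1)\cdot\phi(x_i)$.

Fix sign vectors $\zeta_i$ and put $Q_i(s)=1+\langle M_i(s),\zeta_i\rangle/4$. These are bounded martingales of bounded variation, and almost surely no two jump at the same time. Integration by parts gives

$$d\prod_iQ_i(s)=\sum_i\Bigl(\prod_{j\ne i}Q_j(s-)\Bigr)\,dQ_i(s).$$

The product is therefore a martingale, with mean $1$. Lemma A.1 applies with $\alpha_i=M_i(1)/4$ and gives $V_2\preceq4nZ_n$.

**The term $V_3$.** Fix the examples and the times. Convexity and Lemma A.2 give

$$G(V_3)\le\int_0^1\mathbb E_\sigma G\Bigl(4\sum_{i\in S(s)}\sigma_i\cdot\phi(x_i)\Bigr)ds\le\mathbb E_\sigma G\Bigl(4\sum_{i=1}^n\sigma_i\cdot\phi(x_i)\Bigr).$$

This proves (6).

**Conclusion.** Let $E=\{|I|\ge n/2\}$. Each index belongs to $I$ independently with probability $1-\exp(-1)>1/2$, so $\Pr(E)\ge1/2$. On $E$ we have $4|I|/n\ge2$, and (4) gives

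$$2F(\Gamma_{\hat e})\le F\Bigl(\frac4n(V_1+V_2+V_3)\Bigr)\le\frac13\sum_{k=1}^3G(V_k).$$

Since $G\ge0$, it follows from (6) that

$$\mathbb E[F(\Gamma_{\hat e})\mid E]\le\mathbb EG(4nZ_n)=\mathbb EF(48Z_n).\qquad∎$$

## B Proof of Theorem 3.2(b)

The first lemma compares a duel with choosing the first contestant with probability $s$.

**Lemma B.1.** *Let $N_1,N_2$ be independent Poisson variables with means $a,b$. Put $\mu=a+b$ and $W=(s-\mathbf 1_{U\le s})(a-b)$. For $0\le\lambda\le1/6$,*

$$\mathbb E\exp(\lambda W)\le\exp(26\lambda^2\mu).$$

*If also $\lambda^2\mu\le1/36$, then $\mathbb E\exp(\lambda W)\le1$.*

*Proof.* Swapping the contestants and replacing $(s,V)$ by $(1-s,1-V)$ replaces $U$ by $1-U$ and preserves $W$ almost surely. We may thus assume $\Delta=a-b>0$, and also $\lambda>0$. Put

$$t=\Delta/\sqrt{1+\mu},\qquad u=\lambda\Delta,\qquad h(s)=\Pr(U\le s).$$

We need three facts about $h$.

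First, $h$ is concave with $h(0)=0$ and $h(1)=1$. Indeed, given $N=N_1+N_2$, the density of $U$ is the likelihood ratio of $\mathrm{Bin}(N,a/\mu)$ to $\mathrm{Bin}(N,1/2)$ at the corresponding count. This is nonincreasing in $U$.

Second, let $D=N_1-N_2$ and $\rho_k=\Pr(D=k)-\Pr(D=-k)\ge0$ for $k\ge1$. Then

$$\sum\rho_k=2h(\tfrac12)-1,\qquad\sum k\rho_k=\Delta,\qquad\sum k^3\rho_k=\mathbb ED^3=\Delta+3\mu\Delta+\Delta^3.$$

Hölder's inequality yields

$$2h(\tfrac12)-1\ge\frac{\Delta}{\sqrt{1+3\mu+\Delta^2}}\ge\frac{t}{\sqrt{3+t^2}}.\tag{7}$$

Third, for $\theta\ge1$ the Chernoff bound gives $U\le\theta^{-N_1}((1+\theta)/2)^N$. Take expectations with $\theta=\sqrt{a/b}$, or let $\theta\to\infty$ if $b=0$. This gives

$$\mathbb EU\le\exp\bigl(-(\sqrt a-\sqrt b)^2/2\bigr)\le\exp(-\Delta^2/(4\mu)).$$

By Markov's inequality,

$$1-h(s)\le s^{-1}\exp(-\Delta^2/(4\mu)).\tag{8}$$

*The case $\lambda^2\mu\le1/36$.* Here $\lambda^2(1+\mu)\le1/18$, so $u\le t/4$. Since

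$$\mathbb E\exp(\lambda W)=\exp(us)\bigl[1-h(s)(1-\exp(-u))\bigr],$$

we must show that $h(s)\ge(1-\exp(-us))/(1-\exp(-u))$.

The right side is concave in $s$. Its tangents at $0$ and $1$ show that it is at most both $(1+u)s$ and $1-\exp(-u)(1-s)$. By concavity of $h$, it suffices to find one $s_0\in(0,1)$ with

$$h(s_0)\ge(1+u)s_0,\qquad1-h(s_0)\le\exp(-u)(1-s_0).\tag{9}$$

If $t\le7/2$, then (7) gives $h(1/2)\ge(1+u)/2$, and $s_0=1/2$ works. If $t>7/2$, take $s_0=\exp(-t^2/8)$. By (8), $1-h(s_0)\le s_0$. Also

$$s_0(1+\exp u)\le\exp(-t^2/8)+\exp(t/4-t^2/8)<1.$$

These two inequalities imply (9).

*The case $\lambda^2\mu>1/36$.* Use (8) and the bound $(\exp(us)-1)/s\le\exp u$ to get

$$\mathbb E\exp(\lambda W)\le1+(1-h(s))(\exp(us)-1)\le1+\exp\Bigl(\lambda\Delta-\frac{\Delta^2}{4\mu}\Bigr)\le2\exp(\lambda^2\mu).$$

Finally, $\ln2\le25\lambda^2\mu$. ∎

Fix $\pi$ and analyze Algorithm 3, first with $M$ unconditioned. Let $f$ be its output and let $k(x)$ be the label chosen at $x$. Put $\nu=n/2$ and $p_x=P(X=x)$, and ignore inputs with $p_x=0$. Define

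$$W_x=\nu\Bigl(\sum_k\pi_k(x)P(x,k)-P(x,k(x))\Bigr).$$

Then $|W_x|\le\nu p_x$, and

$$\Gamma_f-\Gamma_\pi=\nu^{-1}\sum_xW_x\phi_0(x).\tag{10}$$

The counts indexed by input, label and depth are independent Poisson variables with means $\nu\omega_iP(x,k)$. In particular, the $W_x$ are independent.

**Lemma B.2.** *For $0\le\lambda\le1/18$, we have $\mathbb E\exp(\lambda W_x)\le\exp(234\lambda^2\nu p_x)$. If also $\lambda^2\nu p_x\le1/108$, then $\mathbb E\exp(\lambda W_x)\le1$. In particular, $\mathbb EW_x\le0$.*

*Proof.* Each child in the tree is a leaf or has at most two thirds of its parent's weight. An internal node $v$ of depth $i$ therefore has weight $\Pi_v\le(2/3)^i=3\omega_i$.

The duel at $v$ transfers the weight of both contestants to the winner. Telescoping gives

$$W_x=\sum_v\frac{\Pi_v}{\omega_{i(v)}}W^{(v)},$$

where $W^{(v)}$ is the variable of Lemma B.1 for that duel.

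Process the nodes in decreasing depth. Each duel uses counts independent of all earlier duels, because nodes of equal depth have disjoint label sets. Apply Lemma B.1 conditionally, with $\lambda_v=\lambda\Pi_v/\omega_{i(v)}\le1/6$. The sum $\mu_v$ of the two Poisson means satisfies

$$\lambda_v^2\mu_v\le9\lambda^2\nu\,\omega_{i(v)}P(X=x,\ Y\in v).$$

The right sides are deterministic and sum to at most $9\lambda^2\nu p_x$. Each is at most $3\lambda^2\nu p_x$. Both exponential bounds follow, and Jensen's inequality gives the bound on the mean. ∎

For bounded real variables, write $V\le_{\rm icx}W$ if $\mathbb EH(V)\le\mathbb EH(W)$ for every nondecreasing convex $H$. By piecewise linear approximation, it suffices to check $H(v)=(v-t)_+$ for all real $t$.

Let $T_\ell$ be a sum of $\ell$ independent fair signs. We use the inequality $\mathbb E|T_\ell|\ge\sqrt{\ell/2}$ (Szarek, 1976).

**Lemma B.3.** *Put $\ell_x=\max\{1,\lfloor np_x\rfloor\}$ and $\theta_x=\Pr\{\mathrm{Bin}(n,p_x)\ge\ell_x\}$. Then $W_x/\theta_x\le_{\rm icx}340T_{\ell_x}$.*

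*Proof.* Drop the subscript $x$. If $np<1$, then $\theta\ge1-\exp(-np)\ge np/2\ge|W|$. So $W/\theta$ lies in $[-1,1]$ and has nonpositive mean. Hence $W/\theta\le_{\rm icx}T_1\le_{\rm icx}340T_1$.

Now let $np\ge1$. A binomial median is at least $\lfloor np\rfloor$ (Kaas and Buhrman, 1980), so $\theta\ge1/2$. It suffices to prove

$$\mathbb E(W-t)_+\le\mathbb E(170T_\ell-t)_+\quad\text{for all }t.$$

We have $|W|\le\nu p\le\ell$, so the case $t\ge\ell$ is immediate. Put $a=18\sqrt\ell$. Lemma B.2 gives $\mathbb E(W+a)_+\le a\,\mathbb E\exp(W/a)\le a$.

If $t\le-a$, the left side is at most $\mathbb E(W+a)_+-a-t\le-t$. The right side is at least $-t$.

If $|t|\le a$, the left side is at most $a$. The right side is at least $85\sqrt{\ell/2}-a\ge a$.

If $a<t<\ell$, apply Lemma B.2 with $\lambda=t/(468\ell)$:

$$\mathbb E(W-t)_+\le\lambda^{-1}\mathbb E\exp(\lambda(W-t))\le26\sqrt\ell\,\exp\bigl(-t^2/(936\ell)\bigr).$$

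Let $k=\lceil t^2/(936\ell)\rceil\le\ell$, and split the $\ell$ signs into $k$ blocks of size at least $\ell/(2k)$. Represent each block sum as its absolute value times an independent fair sign. With probability $2^{-k}$ all these signs are positive. On that event the conditional mean of $T_\ell$ is at least $\sqrt{k\ell}/2$. Since $t\le31\sqrt{k\ell}$,

$$\mathbb E(170T_\ell-t)_+\ge2^{-k}\cdot54\sqrt{k\ell}\ge27\sqrt\ell\,\exp\bigl(-t^2/(936\ell)\bigr).\qquad∎$$

To finish the proof of the theorem, take an independent copy of the inputs and signs defining $Z_n$. Let $N_x$ count the occurrences of $x$. When $N_x\ge\ell_x$, let $T^x$ be the sum of $\sigma_{i0}$ over its first $\ell_x$ occurrences. For a gauge $H$ and a finite set $A$ of inputs,

$$\begin{aligned}
\mathbb EH\Bigl(\sum_{x\in A}W_x\phi_0(x)\Bigr)
&\le\mathbb EH\Bigl(\sum_{x\in A}\mathbf 1_{N_x\ge\ell_x}\frac{W_x}{\theta_x}\phi_0(x)\Bigr)\\
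&\le\mathbb EH\Bigl(340\sum_{x\in A}\mathbf 1_{N_x\ge\ell_x}T^x\phi_0(x)\Bigr)\\
&\le\mathbb EH(340\,nZ_n).
\end{aligned}$$

The first step is Jensen's inequality over the counts. The second applies Lemma B.3 one input at a time, conditionally on the counts, using independence and $\phi_0\ge0$. The third adds the remaining conditionally centered terms.

Let $A$ increase to the whole support. Fatou's lemma and (10) give

$$\mathbb EF\bigl(4(\Gamma_f-\Gamma_\pi)\bigr)\le\mathbb EF(2720Z_n).$$

By Markov's inequality, $\Pr(M\le n)\ge1/2$. Using (4),

$$\mathbb E\bigl[F(2(\Gamma_f-\Gamma_\pi))\mid M\le n\bigr]\le\mathbb EF(2720Z_n).$$

Obtain $\pi$ from Algorithm 2 with the gauge $F(2\,\cdot)$. Part (a) gives $\mathbb EF(2\Gamma_\pi)\le\mathbb EF(96Z_n)$. The theorem follows from (4) and

$$F(\Gamma_f)\le\tfrac12F(2\Gamma_\pi)+\tfrac12F\bigl(2(\Gamma_f-\Gamma_\pi)\bigr).\qquad∎$$

## C Proofs of Theorem 3.3 and Corollary 3.4

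We use the standard symmetrization, contraction and bounded-differences inequalities (Boucheron et al., 2013). The last states that if changing one of $n$ independent variables changes a function by at most $c$, then each tail at distance $u$ from its mean has probability at most $\exp(-2u^2/(nc^2))$.

Write $\mathfrak R_j=\mathfrak R_n(\mathcal R_j,\mathcal E_j)\ge0$ and $\Lambda_j=nt_j^2\ge1$. Note that $\sum_j\exp(-\Lambda_j)\le\delta/12$.

**The pilot sample.** Changing one pair $(X_i,\sigma_i)$ changes $\sup_{\mathcal A_j}Z_n$ by at most $4/n$. Each tail at distance $u$ is thus at most $\exp(-nu^2/8)$. Take $u=3t_j$. Outside an event of probability $\delta/6$,

$$\mathfrak R_j+4t_j\le b_j\le\mathfrak R_j+10t_j\quad\text{for all }j.\tag{11}$$

Condition on a pilot sample satisfying (11).

**The server stage.** The function $F$ in (2) is a gauge, and

$$\mathbb EF(C_0Z_n)\le\sum_j\frac1{t_j}\int_{4t_j}^\infty\exp(-nu^2/8)\,du\le\sum_j\frac{\exp(-2\Lambda_j)}{\Lambda_j}\le\frac\delta{12}.$$

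By Theorem 3.2 and Markov's inequality, $F(\Gamma_{\hat e})\le1$ outside an event of probability $\delta/12$. In that case, using dominated convergence to pass from $\mathcal A_j$ to the full classes,

$$\sup_{\mathcal R_j\times\mathcal E_j}\Gamma_{\hat e}\le C_0(b_j+t_j)\le11C_0\varepsilon_j\quad\text{for all }j.\tag{12}$$

This event does not depend on the client, the costs or the budget.

**The rejector stage.** Condition on $\hat e$. Then $\gamma$ is fixed, $|\gamma|\le B$, and

$$R(r,\hat e;m)=P(m(X)\ne Y)-P(r\gamma).$$

For each $\psi\in\{\pm1,\pm\gamma/B\}$, symmetrization and contraction give

$$\mathbb E\sup_{r\in\mathcal R_j}(P_n-P)(r\psi)\le2\,\mathbb E\sup_{r\in\mathcal R_j}\frac1n\sum_i\sigma_{i0}r(X_i)\le2\mathfrak R_j.$$

The last step is Jensen's inequality over the other signs. The supremum on the left has bounded differences $2/n$, so it exceeds its mean by $2t_j$ with probability at most $\exp(-2\Lambda_j)$. Outside an event of probability $\delta/3$, we therefore have

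$$|(P_n-P)r|\le2b_j,\qquad|(P_n-P)(r\gamma)|\le2Bb_j\quad\text{for all }j\text{ and }r\in\mathcal R_j.\tag{13}$$

By (13), every candidate $\kappa(j,r)r$ meets the budget, and its score (3) is at most its true gain.

Fix $j\in J$ and $r\in\mathcal R_j$ with $Pr\le q$. Then $\kappa(j,r)\ge q/(q+4b_j)$, so $(1-\kappa(j,r))Pr\le4b_j$. Hence

$$P(\hat r\gamma)\ge\kappa(j,r)P_n(r\gamma)-2Bb_j-B/n\ge P(r\gamma)-8Bb_j-B/n.$$

By (11) and $1/n\le t_j$, this gives $R(\hat r,\hat e;m)\le R(r,\hat e;m)+81B\varepsilon_j$. Combining it with (1) and (12), for every $e\in\mathcal E_j$,

$$R(\hat r,\hat e;m)\le R(r,e;m)+(81+11C_0)B\varepsilon_j.$$

The failure probabilities sum to less than $\delta$. This proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** By the Borel–Cantelli lemma, the conclusion of Theorem 3.3 almost surely holds for all large $n$. A pair of one-element classes has $\mathfrak R_j=0$, so $\varepsilon_j\to0$. The limit superior of the risk is thus at most the risk of every feasible pair of step functions.

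Step functions are dense in $L_1(P)$ among rejectors and among servers, and the risk is $L_1$-continuous. Given any feasible $(r,e)$, approximate $((1-u)r,e)$, which meets the budget strictly, and then let $u\downarrow0$. This gives the required upper bound. Eventual feasibility gives the lower bound.

For $q=1$, each of the $K+1$ actions at $x$ has a nonnegative conditional excess cost over the Bayes action. The learned pair gives probability at least $1/(2K)$ to the action selected by the hard pair. The excess risk of the hard pair is therefore at most $2K$ times that of the learned pair. ∎

## D Proof of Proposition 5.1

**(a)** Maurer (2016) proves that if the functions $h_i$ are $L$-Lipschitz in the Euclidean norm, then

$$\mathbb E\sup_f\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i),$$

where all the $\epsilon$ are independent fair signs.

Multiplying each $\sigma_i$ by an independent fair sign leaves the law of $Z_n$ unchanged. Condition on the $\sigma_i$ and take

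$$h_i(s,v)=\mathrm{sigmoid}(s)\Bigl(\sigma_{i0}+\sum_k\sigma_{ik}\,\mathrm{softmax}_k(v)\Bigr).$$

Then $|\partial_sh_i|\le1/2$ and $\|\nabla_vh_i\|_2\le1$, so $\sqrt2L\le2$. By the Cauchy–Schwarz inequality in $\mathcal H$, the expected supremum on the right is at most $A_r\sqrt n+A_e\sqrt{Kn}$.

**(b)** Each function $re_k$ is a difference of two indicators of relatively closed upper sets. So $\mathfrak R_n$ is at most $2K+1$ times the scalar Rademacher complexity of these sets.

Partition the cube into $N^d$ half-open cells, with $N=2^k$. For an upper set $A$, let $A_k$ be the union of the cells contained in $A$. Let $A^k$ be the union of the cells meeting $A$.

Both are upper sets of the grid. There are at most $4^{N^{d-1}}$ such sets, since each of the $N^{d-2}$ parallel two-dimensional slices is determined by a staircase. The grid is covered by at most $dN^{d-1}$ diagonals, each containing at most one cell of $A^k\setminus A_k$. This difference therefore has volume at most $d2^{-k}$.

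Choose $H$ with $n^{1/d}\le2^H<2n^{1/d}$, and write

$$\mathbf 1_A=\mathbf 1_{A_0}+\sum_{k=1}^H\mathbf 1_{A_k\setminus A_{k-1}}+\mathbf 1_{A\setminus A_H}.$$

For $M\ge2$ sets of probability at most $u$, Bernstein's inequality bounds the expected maximum Rademacher average by $C(\sqrt{u\ln M/n}+\ln M/n)$. It bounds the expected maximum empirical mass by $C(u+\ln M/n)$.

Apply the first bound to $A_0$ and to the increments. Apply the second to the sets $A^H\setminus A_H$, which contain the remainders. The complexity is at most

$$C_d\Bigl[\sum_{k=0}^H\Bigl(\sqrt{\frac{2^{k(d-2)}}n}+\frac{2^{k(d-1)}}n\Bigr)+2^{-H}\Bigr]\le C_d'\,n^{-1/d}.$$

**(c)** Use the grid with $N=\lceil(8n)^{1/d}\rceil$. Some value of the index sum is shared by at least $N^{d-1}/d$ cells. Call these cells the middle layer.

Let $A$ be the relative closure of the union of all cells with a larger index sum and a uniformly random subset of the middle layer. It is an upper set. Put $Y=2$ on $A$ and $Y=1$ elsewhere. Deferring exactly on $A$ and answering $2$ is optimal at every input, and this pair belongs to the classes.

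Each middle cell contains none of the $4n$ examples with probability at least $1/2$. On that event its label is a fair coin independent of the learner's output. In such a cell, the optimal expected cost is $c_e/2$. Answering locally costs $1/2$, and deferring costs at least $c_e+c_1/2$.

The middle layer has volume at least $1/(dN)$. Averaged over $A$, the expected excess risk is therefore at least

$$\frac{\min\{1-c_e,\ c_e+c_1\}}{4dN}.$$

Some fixed $A$ attains this bound. ∎
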